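# Velocity Dissipativity at Arbitrary Lags and Incremental Performance of Discrete-Time Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how velocity dissipativity of a discrete-time nonlinear system depends on the lag $k$ at which time differences are taken. The usual notion has $k=1$. We consider trajectories that start from rest at a globally asymptotically stable equilibrium, and quadratic supply functions that are concave in the output. In this setting, a system is velocity dissipative either at every lag or at finitely many, and the first case is exactly incremental dissipativity. For the $\ell_2$-gain supply function, every finite set of lags occurs. We also determine the best dimension-independent factor by which the gains at a given set of lags bound the gain at another lag. This factor is 1 for an infinite set. For a finite set it is at least 4, and it is finite exactly when the other lag is the greatest common divisor of some of the given lags. Finally, for contracting $\mathcal C_2$ systems on compact convex sets, the squared gain at lag $k$ is within $O(k^{-2})$ of the squared incremental gain, with an explicit leading constant that is attained by an example.

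## 1 Introduction

Dissipativity [1] describes the stability and performance of a nonlinear system relative to one operating point. In tracking and disturbance rejection this point is unknown or moving, which has motivated equilibrium-free notions. Incremental dissipativity compares any two trajectories. Velocity dissipativity, also studied as Krasovskii passivity and delta dissipativity [2–4], involves only the rate of change of a single trajectory.

For *Discrete-Time* (DT) systems, Koelewijn, Weiland and Tóth [5] define velocity dissipativity through the differences $x(t+1)-x(t)$ and give a *Linear Matrix Inequality* (LMI) test for it. They observe that this test coincides with their constant-metric test for incremental dissipativity, because it ignores that the compared samples are consecutive [5, Section 5]. It is known that incremental passivity implies Krasovskii passivity in DT [6, Theorem 3.10]. In continuous time, Krasovskii passivity does not imply differential passivity with a positive definite storage function [3, Example 2.11].

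The DT definition contains a choice, namely that the compared samples are *one* step apart. Differences $x(t+k)-x(t)$ are equally natural. They arise when a system is lifted over $k$ samples [7], and they are used to remove periodic disturbances in repetitive control [8]. For a linear time-invariant system, the choice of $k$ has no effect on input-output properties. We therefore ask:

*At which lags can a nonlinear system be velocity dissipative, and what does dissipativity at some lags imply at the others?*

We are not aware of earlier work on this question. Our contributions are the following.

- **C1:** For trajectories from rest at a globally asymptotically stable equilibrium, and quadratic supply functions concave in the output, velocity dissipativity at infinitely many lags is equivalent to incremental dissipativity. If the system is controllable in $\nu$ steps and the storage function depends only on the state difference, a single lag $k>\nu$ suffices. (Theorems 1 and 2)
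- **C2:** For contracting $\mathcal C_2$ systems on compact convex sets, the squared gain at lag $k$ approaches the squared incremental gain at the rate $k^{-2}$. Neither the exponent nor the leading constant can be improved in general. (Theorem 3 and Proposition 1)
- **C3:** For the $\ell_2$-gain, every finite set is the set of dissipative lags of some stable system. Moreover, the best dimension-independent factor between a finite set of lags and another lag is given by an explicit convex program. For example, the gains at lags 1, 2 and 3 satisfy $\gamma_1\le4\max(\gamma_2,\gamma_3)$, and no finite set of lags greater than 1 gives a smaller factor. (Theorems 4 and 5)

Several tools are borrowed. The easy implication in Theorem 1 is the time-shift argument behind [6, Theorem 3.10]. Bounding an incremental gain by linearizations is classical [9], and periodic trajectories are used for lower bounds on gains in [10]. The localization step for Theorem 3 is a form of the IMS formula [11], with a sine window as used for band matrices in [12]. The separation argument for Theorem 5 follows the pattern of lossless S-procedures [13], and worst-case nonlinear systems with fading memory go back to [14].

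Section 2 introduces the lagged notions. Section 3 treats large lags, and Section 4 treats finite sets of lags. Section 5 gives the example for the convergence rate, and Section 6 concludes. The proofs are in the appendix.

**Notation:** $\mathbb N=\{1,2,\dots\}$. We write $\|\cdot\|$ for the Euclidean norm, the induced matrix norm and the $\ell_2$ norm of a sequence. For a signal $v$, let $\|v\|_T^2=\sum_{t\le T}\|v(t)\|^2$ and $\Delta_kv(t)=v(t+k)-v(t)$. The class of $n$ times continuously differentiable maps is $\mathcal C_n$. The symbol $(\star)$ abbreviates a repeated factor in a quadratic expression, and $\inf\emptyset=\infty$.

## 2 Velocity Dissipativity at Lag $k$

### 2.1 Nonlinear system

We study systems

$$x(t+1)=f(x(t),w(t)),\qquad z(t)=h(x(t),w(t)),\tag{1}$$

with state in a closed set $\mathcal X\subseteq\mathbb R^{n_x}$ and input in $\mathcal W\subseteq\mathbb R^{n_w}$. The maps $f:\mathcal X\times\mathcal W\to\mathcal X$ and $h:\mathcal X\times\mathcal W\to\mathbb R^{n_z}$ are continuous. When they are differentiable, we write $A=\partial f/\partial x$, $B=\partial f/\partial w$, $C=\partial h/\partial x$ and $D=\partial h/\partial w$.

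Fix an equilibrium $(x_*,w_*,z_*)$. Let $\mathfrak B_*$ be the set of *trajectories from rest*: solutions of (1) on $\mathbb Z$ that equal this equilibrium at all sufficiently negative times.

**Assumption 1 (Stable rest point).** Under the input $w\equiv w_*$, the state $x_*$ is Lyapunov stable and attracts every state in $\mathcal X$.

Throughout, the supply function is

$$s(w,z)=w^\top Qw+2w^\top Sz+z^\top Rz,\qquad R\preceq0,\tag{2}$$

with $Q$ and $R$ symmetric. This includes the $\ell_2$-gain, $(Q,S,R)=(\gamma^2I,0,-I)$, and passivity, $(Q,S,R)=(0,I,0)$.

### 2.2 Lagged dissipativity

**Definition 1 (Velocity dissipativity at lag $k$).** For $k\in\mathbb N$, system (1) is *$k$-Velocity Dissipative* ($k$-VD) if there is a continuous positive definite function $\mathcal V$ on $\mathbb R^{n_x}$ such that every solution satisfies

$$\mathcal V(\Delta_kx(t+1))-\mathcal V(\Delta_kx(t))\le s(\Delta_kw(t),\Delta_kz(t)).\tag{3}$$

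The case $k=1$ is the notion of [5, Definition 7]. We also use versions that do not depend on a class of storage functions.

**Definition 2 (External dissipativity).** System (1) is *externally $k$-VD* if

$$\sum_{t\le T}s(\Delta_kw(t),\Delta_kz(t))\ge0\tag{4}$$

for all $T\in\mathbb Z$ and all trajectories in $\mathfrak B_*$. It is *externally Incrementally Dissipative* (ID) if

$$\sum_{t\le T}s(w(t)-\tilde w(t),z(t)-\tilde z(t))\ge0\tag{5}$$

for all $T\in\mathbb Z$ and all pairs of trajectories in $\mathfrak B_*$.

Summing (3) gives (4). The same holds for any nonnegative storage function that vanishes at rest, whatever its arguments. By time invariance, (4) is also equivalent to external $1$-VD of the system lifted over $k$ samples, with the supply summed over each block.

**Definition 3 (Gains).** The *gain at lag $k$*, denoted $\gamma_k$, is the infimum of all $\gamma\ge0$ for which (1) is externally $k$-VD with $(Q,S,R)=(\gamma^2I,0,-I)$. The *incremental gain* $\gamma_{\rm inc}$ is defined in the same way from (5).

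Thus $\gamma_k$ is the best constant in $\|\Delta_kz\|_T\le\gamma_k\|\Delta_kw\|_T$.

## 3 Large-Lag Analysis

### 3.1 Induced incremental dissipativity

Inequality (4) compares a trajectory only with a shifted copy of itself. Nevertheless, any unbounded family of shifts recovers all pairs of trajectories from rest.

**Theorem 1 (Finitely many lags or all lags).** Under Assumption 1, the following are equivalent for a supply function (2):

1. The system is externally ID.
2. The system is externally $k$-VD for every $k\in\mathbb N$.
3. The system is externally $k$-VD for infinitely many $k\in\mathbb N$.

Moreover, $\gamma_k\le\gamma_{\rm inc}$ for all $k$, and $\gamma_k\to\gamma_{\rm inc}$ in $[0,\infty]$.

*Proof.* See Appendix A.1.

No relation between the storage functions at different lags is required.

**Remark 1.** Assumption 1 cannot be omitted. Take $x(t+1)=x(t)+w(t)^2$ with rest point zero. Let $h$ be smooth with $|h|\le1/4$, and let it vanish unless $x<1/4$ and $w\ge1$. From rest, the output is nonzero at no more than one instant $t_0$, and then $|\Delta_kw(t_0-k)|\ge1/2$. Hence $\gamma_k\le1$ for all $k$. However, $\gamma_{\rm inc}\ge\sup_w|D(0,w)|$, which can be arbitrarily large.

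Call (1) *$\nu$-controllable* if any state can be steered to any state in exactly $\nu$ steps. For such systems and the storage functions of Definition 1, one lag is enough.

**Theorem 2 (A single lag for controllable systems).** Let (1) be $\nu$-controllable and let $k>\nu$. Then it is $k$-VD with storage function $\mathcal V$ if and only if

$$\mathcal V\big(f(\tilde x,\tilde w)-f(x,w)\big)-\mathcal V(\tilde x-x)\le s\big(\tilde w-w,\ h(\tilde x,\tilde w)-h(x,w)\big)\tag{6}$$

for all $(x,w),(\tilde x,\tilde w)\in\mathcal X\times\mathcal W$. In that case it is $k'$-VD for every $k'\in\mathbb N$.

If in addition $\mathcal X=\mathbb R^{n_x}$, $\mathcal W=\mathbb R^{n_w}$, $f,h\in\mathcal C_1$ and $\mathcal V(v)=v^\top Mv$, then (6) is equivalent to

$$(\star)^\top\begin{bmatrix}-M&0\\0&M\end{bmatrix}\begin{bmatrix}I&0\\A&B\end{bmatrix}-(\star)^\top\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}\begin{bmatrix}0&I\\C&D\end{bmatrix}\preceq0\quad\text{for all }(x,w).\tag{7}$$

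*Proof.* See Appendix A.2.

Condition (7) is the test of [5, Theorem 6]. It was introduced as a sufficient condition at lag 1. For $\nu$-controllable systems and quadratic storage functions, it is therefore exact at every lag above $\nu$. Theorem 4 shows that this threshold cannot be lowered.

### 3.2 Rate of convergence

To quantify the limit in Theorem 1, we consider contracting systems.

**Assumption 2 (Contraction).** The sets $\mathcal X$ and $\mathcal W$ are compact and convex, $\mathcal W$ has nonempty interior, and $f,h$ are $\mathcal C_2$ on a neighborhood of $\mathcal X\times\mathcal W$. There are $c\ge1$ and $\rho\in(0,1)$ such that $\|A(t+j-1)\cdots A(t)\|\le c\rho^j$ along every solution, for all $j\in\mathbb N$.

By the mean value inequality, Assumption 2 implies Assumption 1. Let $g_j$ be the supremum of $\|\partial z(t+j)/\partial w(t)\|$ over all solutions, so that $g_j=O(\rho^j)$. Define

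$$\sigma^2=\tfrac12\sum_{i,j\ge0}(i-j)^2g_ig_j.\tag{8}$$

This number measures how widely the linearized impulse responses are spread in time.

**Theorem 3 (Convergence to the incremental gain).** Under Assumption 2, as $k\to\infty$,

$$0\le\gamma_{\rm inc}^2-\gamma_k^2\le\frac{\pi^2\sigma^2}{k^2}+O\!\left(\frac{\log k}{k^3}\right).\tag{9}$$

*Proof.* See Appendix A.3.

Section 5 gives a first-order system that attains the leading term along the odd lags.

## 4 The Relation between Finitely Many Lags

### 4.1 Realizable sets of lags

Theorems 1 and 2 restrict the set of lags at which a system can be dissipative. For the $\ell_2$-gain supply function, there are no further restrictions.

Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(d)=0$ for $|d|\le3/2$ and $\chi(d)=1$ for $|d|\ge2$. For $\nu\in\mathbb N$ and $K\subseteq\{1,\dots,\nu\}$, consider the system with input $w(t)\in\mathbb R$, state $x(t)=(w(t-1),\dots,w(t-\nu))$, rest input $w_*=0$ and output

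$$z(t)=\tfrac34\cos(\pi w(t))\prod_{k\in K}\chi\big(w(t)-w(t-k)\big)\,\chi\big(w(t-\nu+k)-w(t-\nu)\big).\tag{10}$$

It is smooth, globally Lipschitz and $\nu$-controllable, and it satisfies Assumption 1.

**Theorem 4 (Every finite set of lags occurs).** Let $(Q,S,R)=(1,0,-1)$. System (10) is $k$-VD with storage function $\mathcal V(v)=\frac12\|v\|^2$ for every $k\in K$. For every $m\in\mathbb N\setminus K$ it has $\gamma_m\ge3/2$, so it is not externally $m$-VD.

*Proof.* See Appendix A.4.

For $K=\{1\}$, the system is velocity dissipative in the sense of [5], but none of its liftings over two or more samples is. For $K=\{2\}$, lifting over two samples creates a property that the original system lacks.

### 4.2 Induced performance at another lag

Theorem 4 leaves open whether a gain bound transfers to another lag with some loss. For a nonempty set $K\subseteq\mathbb N$ and $m\in\mathbb N$, define

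$$\Gamma(K,m)=\sup\{\gamma_m:\ \gamma_k\le1\text{ for all }k\in K\}.$$

The supremum is over all systems (1) satisfying Assumption 1, with arbitrary state, input and output dimensions. By scaling the output, $\Gamma(K,m)$ is the best constant in

$$\gamma_m\le\Gamma(K,m)\sup_{k\in K}\gamma_k.$$

Its value involves the unnormalized Fejér kernels

$$F_j(\omega)=\big|1+e^{\mathrm i\omega}+\dots+e^{\mathrm i(j-1)\omega}\big|^2.$$

**Theorem 5 (Exact factors between lags).**

1. If $m\in K$ or $K$ is infinite, then $\Gamma(K,m)=1$.
2. If $K$ is finite and $J=\{j\in\mathbb N:jm\in K\}$, then
$$\Gamma(K,m)^2=\inf\Big\{\sum_{j\in J}j^2a_j:\ a_j\ge0,\ \ \sum_{j\in J}a_jF_j(\omega)\ge1\text{ for all }\omega\in\mathbb R\Big\}.\tag{11}$$
This value is finite if and only if $m$ is the greatest common divisor of a nonempty subset of $K$.
3. If $K$ is finite and $m\notin K$, then $\Gamma(K,m)\ge4$. Equality holds if and only if $\{2m,3m\}\subseteq K$.
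4. For finite $K$, the supremum is unchanged if it is restricted to smooth systems whose state consists of finitely many past inputs, and which are $k$-VD for $(I,0,-I)$ at all $k\in K$ with one common quadratic storage function.

*Proof.* See Appendix A.5.

For instance, the lags $6$, $10$ and $15$ together bound the gain at lag 1, whereas no two of them do. A gain bound at lag 1 gives no bound at any other lag.

Items 1 and 3 also show that the passage from finite to infinite sets is discontinuous. The bounds $\gamma_k\le1$ for all $k\ge2$ imply $\gamma_1\le1$. Any finite number of them implies at best $\gamma_1\le4$.

## 5 Example

We now show that (9) is sharp. Let $\mathcal X=\mathcal W=[0,1]$, take rest point zero, and consider

$$x(t+1)=w(t),\qquad z(t)=\varphi(w(t)-x(t)).\tag{12}$$

Here $\varphi$ is any smooth even function supported in $\{3/4\le|d|\le1\}$, with $|\varphi|\le1/12$ and $\max|\varphi'|=1$. Assumption 2 holds because $A=0$. We have $g_0=g_1=1$ and $g_j=0$ for $j\ge2$, so $\sigma^2=1$.

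**Proposition 1 (Sharpness of the rate).** System (12) has $\gamma_{\rm inc}=2$, and

$$\gamma_k\le2\cos\frac{\pi}{2k+4}\qquad\text{for every odd }k.$$

Consequently, $k^2(\gamma_{\rm inc}^2-\gamma_k^2)\to\pi^2\sigma^2$ along the odd integers.

*Proof.* See Appendix A.6.

The system is sensitive only while its input alternates between the two ends of $[0,1]$. An input that is close to its own shift by an odd lag $k$ must interrupt this alternation at least once in every $k$ samples. These interruptions cause the loss in (9).

## 6 Conclusions

We have described how velocity dissipativity depends on the lag, for quadratic supply functions concave in the output and trajectories from rest at a globally asymptotically stable equilibrium. Infinitely many lags give incremental dissipativity. For the $\ell_2$-gain, any finite set of lags can occur, and the gain bounds that it implies at other lags are given exactly by (11). The systems used to approach (11) have several inputs and outputs and long memory. The best factors for systems of a prescribed order remain to be determined.

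## Appendix A: Proofs

### A.1 Proof of Theorem 1

The set $\mathfrak B_*$ is invariant under time shifts, so item 1 implies item 2. Clearly item 2 implies item 3.

Suppose that item 1 fails. For inputs $u,\tilde u$ on $\{0,\dots,T\}$, let

$$\mathcal S(\xi,\tilde\xi)=\sum_{t=0}^Ts(u(t)-\tilde u(t),z(t)-\tilde z(t)),$$

where $z,\tilde z$ are the responses from the initial states $\xi,\tilde\xi$. After a time shift, we can choose $T,u,\tilde u$ with $\mathcal S(x_*,x_*)<0$. By continuity, $\mathcal S\le-\varepsilon$ on $\mathcal N\times\mathcal N$ for some $\varepsilon>0$ and some compact neighborhood $\mathcal N$ of $x_*$ in $\mathcal X$.

The states reached from $\mathcal N$ at time $T+1$ under $u$ or $\tilde u$ form a compact set. By stability, $x_*$ has a relatively open neighborhood $\mathcal N'$ from which solutions with $w\equiv w_*$ remain in $\mathcal N$. Under this input, each state reaches $\mathcal N'$ at some time, and all nearby states reach it at the same time. By compactness, there is therefore $k_0>T$ such that, for every $k\ge k_0$, both input blocks

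$$(u,w_*,\dots,w_*)\quad\text{and}\quad(\tilde u,w_*,\dots,w_*)$$

of length $k$ steer $\mathcal N$ into $\mathcal N$.

Starting from rest, apply these two blocks alternately. Consider the sum of $s(\Delta_kw,\Delta_kz)$ over one block. Since $s$ is even, its first $T+1$ terms add up to a value of $\mathcal S$ on $\mathcal N\times\mathcal N$. In the remaining terms $\Delta_kw=0$, so they are nonpositive because $R\preceq0$. Every block thus contributes at most $-\varepsilon$, and the sums in (4) are unbounded below. Hence (4) fails for every $k\ge k_0$, so item 3 fails.

Finally, apply the equivalence to $(\gamma^2I,0,-I)$. It gives $\gamma_k\le\gamma_{\rm inc}$. It also shows that, for each $\gamma<\gamma_{\rm inc}$, only finitely many $k$ satisfy $\gamma_k\le\gamma$. ∎

### A.2 Proof of Theorem 2

Given $(x,w)$ and $(\tilde x,\tilde w)$, start at $x$ and apply $w$. Since $k-1\ge\nu$, the next $k-1$ inputs can be chosen so that $x(k)=\tilde x$. Then apply $\tilde w$. For this solution, (3) at $t=0$ is (6). Conversely, (6) implies (3) at every lag.

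For the second statement, put $\tilde x=x+\varepsilon v$ and $\tilde w=w+\varepsilon e$ in (6), divide by $\varepsilon^2$ and let $\varepsilon\to0$. This gives

$$(Av+Be)^\top M(Av+Be)-s(e,Cv+De)\le v^\top Mv\quad\text{for all }v,e,$$

which is (7). For the converse we argue as in the proof of [5, Theorem 6]. Take $v=\tilde x-x$ and $e=\tilde w-w$, and integrate the last inequality along the segment from $(x,w)$ to $(\tilde x,\tilde w)$. The function $(a,\zeta)\mapsto a^\top Ma-s(e,\zeta)$ is convex, so Jensen's inequality gives (6). ∎

### A.3 Proof of Theorem 3

The first inequality follows from Theorem 1. Below, $\kappa$ denotes constants that depend only on the system and may change from line to line.

*Step 1: Linearization.* Let $G$ be the Jacobian of the map

$$(w(0),\dots,w(H))\mapsto(z(0),\dots,z(H)),\qquad x(0)=x_*,$$

at an input $\bar w$ with values in the interior of $\mathcal W$. It is block lower triangular, and its blocks satisfy $\|G_{t,t-j}\|\le g_j$. The mean value inequality, continuity of the Jacobian and Young's convolution inequality give

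$$\gamma_{\rm inc}\le\sup_{H,\bar w}\|G\|\le\sum_jg_j<\infty.\tag{13}$$

Fix one such $G$ and a unit vector $d$ with $\|Gd\|=\|G\|$. Outside $\{0,\dots,H\}$, extend $d$ by zero and $\bar w$ by $w_*$.

*Step 2: Localization.* For $L\in\mathbb N$, let

$$v(t)=\sqrt{\tfrac2{L+1}}\,\sin\tfrac{\pi t}{L+1}\quad(1\le t\le L),$$

and let $v(t)=0$ otherwise. Then $\|v\|=1$ and $\|\Delta_1v\|=2\sin\frac\pi{2L+2}\le\frac\pi{L+1}$. Since $\|\Delta_jv\|\le j\|\Delta_1v\|$, for all integers $p,q$ we have

$$0\le1-\sum_{a\in\mathbb Z}v(p-a)v(q-a)=\tfrac12\|\Delta_{|p-q|}v\|^2\le\frac{\pi^2(p-q)^2}{2(L+1)^2}.$$

Put $d_a(t)=v(t-a)d(t)$, so that $\sum_a\|d_a\|^2=1$. Expanding the squares and using the Cauchy–Schwarz inequality gives

$$\|Gd\|^2-\sum_a\|Gd_a\|^2\le\frac{\pi^2}{2(L+1)^2}\sum_{i,j\ge0}(i-j)^2g_ig_j\sum_t\|d(t-i)\|\,\|d(t-j)\|\le\frac{\pi^2\sigma^2}{(L+1)^2}.$$

Hence, for some $a$ with $d_a\ne0$, the unit vector $e=d_a/\|d_a\|$ satisfies

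$$\|Ge\|^2\ge\|G\|^2-\frac{\pi^2\sigma^2}{(L+1)^2}.\tag{14}$$

It is supported in $\{a+1,\dots,a+L\}\cap\{0,\dots,H\}$.

*Step 3: Estimates for one block.* Let $k=L+2b$ with $b\in\mathbb N$. Let $u$ be the restriction of $\bar w$ to the $k$ instants $a+1-b,\dots,a+L+b$, and regard $e$ as a perturbation of this block. It vanishes at the first $b$ and the last $b$ instants. For small $\varepsilon>0$, the block $u+\varepsilon e$ has values in $\mathcal W$.

Denote by $\Phi(\xi,u')$ and $Z(\xi,u')$ the final state and the output block produced by an input block $u'$ from the state $\xi$. For all $\xi,\xi'\in\mathcal X$ and $u'\in\mathcal W^k$, Assumption 2 and the mean value inequality give

$$\begin{aligned}\|\Phi(\xi,u')-\Phi(\xi',u')\|&\le c\rho^k\|\xi-\xi'\|,\\ \|Z(\xi,u')-Z(\xi',u')\|&\le\kappa\|\xi-\xi'\|,\\ \|\Phi(\xi,u+\varepsilon e)-\Phi(\xi,u)\|&\le\kappa\rho^b\varepsilon.\end{aligned}\tag{15}$$

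We also have

$$\|\partial_uZ(\xi,u)e-\partial_uZ(\xi',u)e\|\le\kappa\rho^b.\tag{16}$$

Indeed, both variational states vanish during the first $b$ instants and have $\ell_2$ norm at most $\kappa$. After these instants, the underlying states differ by at most $c\rho^b\operatorname{diam}\mathcal X$, so their Jacobians differ by at most $\kappa\rho^b$. The difference of the variational states therefore solves a uniformly exponentially stable linear equation with forcing of $\ell_2$ norm at most $\kappa\rho^b$. Substitution in the variational output equation gives (16).

Let $\xi'$ be the state generated by $\bar w$ at the start of the block. By Young's inequality, the part of the linearized response to $e$ that occurs after the block has norm at most $\sum_{j>b}g_j\le\kappa\rho^b$. Together with (16), this gives

$$\|\partial_uZ(\xi,u)e\|\ge\|Ge\|-\kappa\rho^b\quad\text{for all }\xi\in\mathcal X.\tag{17}$$

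*Step 4: Alternation.* Assume that $c\rho^k\le1/2$. From rest, apply the blocks $u_j=u$ for even $j$ and $u_j=u+\varepsilon e$ for odd $j$. Let $\xi_j$ be the state at the start of block $j$. By (15),

$$\|\xi_{j+2}-\xi_{j+1}\|\le\tfrac12\|\xi_{j+1}-\xi_j\|+\kappa\rho^b\varepsilon.$$

Thus $\|\xi_{j+1}-\xi_j\|\le\kappa\rho^b\varepsilon$ for all large $j$. For these $j$, (15) and (17) give

$$\|Z(\xi_{j+1},u_{j+1})-Z(\xi_j,u_j)\|\ge\varepsilon\big(\|Ge\|-\kappa\rho^b\big)-o(\varepsilon).$$

For fixed $k$, the remainder is uniform in $j$ because $\mathcal X$ is compact. The left-hand side is the norm of $\Delta_kz$ on block $j$, and the norm of $\Delta_kw$ on this block is $\varepsilon$. Letting the number of blocks tend to infinity, and then $\varepsilon\to0$, yields $\gamma_k\ge\|Ge\|-\kappa\rho^b$.

Combining this with (14), taking the supremum over $G$ and using (13), we obtain

$$(\gamma_k+\kappa\rho^b)^2\ge\gamma_{\rm inc}^2-\frac{\pi^2\sigma^2}{(k-2b+1)^2}.$$

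For large $k$, choose $b=\lceil3\log k/\log(1/\rho)\rceil$ and $L=k-2b$. Since $\gamma_k$ is bounded by (13), this proves (9). ∎

### A.4 Proof of Theorem 4

Regard the initial state as a list of past inputs. Let $k\in K$ and $e=\Delta_kw$. The output $z(t+k)$ contains the factor $\chi(e(t))$, and $z(t)$ contains the factor $\chi(e(t-\nu))$. Since $\frac34\chi(d)\le\frac12|d|$,

$$|\Delta_kz(t)|^2\le\tfrac14\big(|e(t)|+|e(t-\nu)|\big)^2\le\tfrac12\big(e(t)^2+e(t-\nu)^2\big).$$

It follows that

$$\mathcal V(\Delta_kx(t+1))-\mathcal V(\Delta_kx(t))=\tfrac12\big(e(t)^2-e(t-\nu)^2\big)\le e(t)^2-|\Delta_kz(t)|^2,$$

which is (3).

Now let $m\notin K$. Set $w(t)=0$ for $t<0$, and

$$w(jm+r)=j+(2\nu+2)r\qquad(j\ge0,\ 0\le r<m).$$

Let $k\in K$, $t=jm+r\ge0$ and $t+k=j'm+r'$ with $0\le r'<m$. Then $0\le j'-j\le\nu$. If $r'\ne r$, then $|\Delta_kw(t)|\ge\nu+2$. If $r'=r$, then $k$ is a multiple of $m$ different from $m$, so $\Delta_kw(t)=j'-j\ge2$.

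All factors $\chi$ in (10) therefore equal 1 for $t\ge\nu$, and there $z(jm+r)=\frac34(-1)^j$. Thus $\Delta_mw(t)=1$ and $|\Delta_mz(t)|=3/2$ for all $t\ge\nu$. Letting $T\to\infty$ gives $\gamma_m\ge3/2$. ∎

### A.5 Proof of Theorem 5

In item 1, the upper bound is trivial for $m\in K$ and follows from Theorem 1 for infinite $K$. The system with $z=w$ attains it. From now on $K$ is finite, and $\Lambda$ denotes the right-hand side of (11).

*Step 1: Feasibility.* The roots of $1+\zeta+\dots+\zeta^{j-1}$ are the $j$th roots of unity other than 1. For nonempty $J$, these polynomials have no common root exactly when $\gcd J=1$. This is also the condition for the kernels $F_j$, $j\in J$, to have no common zero. By continuity and periodicity, $\Lambda<\infty$ if and only if $J\ne\emptyset$ and $\gcd J=1$. This is the condition in item 2.

*Step 2: Upper bound.* Let $(a_j)$ be feasible in (11), and suppose that $\gamma_k\le1$ for $k\in K$. Fix $T$ and a trajectory from rest. Redefine its input recursively by $w(t)=w(t-m)$ for $t>T+m$. By causality, $\Delta_mw$ and $\Delta_mz$ are unchanged up to time $T$, while $\Delta_mw(t)=0$ for $t>T$.

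Every signal $v$ satisfies

$$\Delta_{jm}v(t)=\sum_{l=0}^{j-1}\Delta_mv(t+lm).$$

Hence $\|\Delta_{jm}z\|\le\|\Delta_{jm}w\|\le j\|\Delta_mw\|_T$ for $j\in J$. By Step 1 and Bézout's identity for polynomials, $\Delta_mz$ is a finite linear combination of shifts of the signals $\Delta_{jm}z$. It therefore belongs to $\ell_2$. Parseval's identity and $\sum_ja_jF_j(m\omega)\ge1$ now give

$$\|\Delta_mz\|_T^2\le\|\Delta_mz\|^2\le\sum_{j\in J}a_j\|\Delta_{jm}z\|^2\le\Big(\sum_{j\in J}j^2a_j\Big)\|\Delta_mw\|_T^2.$$

Thus $\Gamma(K,m)^2\le\Lambda$.

*Step 3: Worst-case signals.* Fix $0<\beta<\Lambda$. Let $\Psi$ be the convex cone of all finite sums

$$\psi(k)=\sum_l\mu_l|e^{\mathrm ik\omega_l}-1|^2,\qquad\mu_l\ge0,\quad\omega_l\in2\pi\mathbb Q.$$

We claim that some $\psi_u,\psi_y\in\Psi$ satisfy

$$\psi_y(k)<\psi_u(k)\quad(k\in K),\qquad\psi_y(m)>\beta\psi_u(m).\tag{18}$$

Suppose not. The vectors with entries $\psi_y(k)-\psi_u(k)$, $k\in K$, and $\beta\psi_u(m)-\psi_y(m)$ then form a convex cone disjoint from the open negative orthant. By separation, there are $\lambda_k,\lambda_0\ge0$, not all zero, such that

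$$\sum_{k\in K}\lambda_k\big(\psi_y(k)-\psi_u(k)\big)+\lambda_0\big(\beta\psi_u(m)-\psi_y(m)\big)\ge0\quad\text{for all }\psi_u,\psi_y\in\Psi.$$

Take one of the two functions to be zero and the other to have a single frequency. By density, for all real $\omega$,

$$\lambda_0|e^{\mathrm im\omega}-1|^2\le\sum_{k\in K}\lambda_k|e^{\mathrm ik\omega}-1|^2\le\beta\lambda_0|e^{\mathrm im\omega}-1|^2.$$

If $\lambda_0=0$, all multipliers vanish, so we may take $\lambda_0=1$. Setting $\omega=2\pi/m$ shows that $\lambda_k=0$ unless $m$ divides $k$. Dividing by $|e^{\mathrm im\omega}-1|^2$ and using continuity, we get

$$1\le\sum_{j\in J}\lambda_{jm}F_j(m\omega)\le\beta\quad\text{for all }\omega.$$

Since $F_j(0)=j^2$, this implies $\Lambda\le\beta$, a contradiction. The claim follows.

Choose $p\ge2$ such that all frequencies in $\psi_u,\psi_y$ are multiples of $2\pi/p$. Add to $\psi_u$ a term of frequency $2\pi/p$ with a small positive weight, preserving (18). Associate with each $\psi$ the signal with components $\sqrt{\mu_l}\,e^{\mathrm i\omega_lt}$, identifying $\mathbb C$ with $\mathbb R^2$. We obtain $p$-periodic signals $u,y$ with

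$$\|\Delta_ku(t)\|^2=\psi_u(k),\qquad\|\Delta_ky(t)\|^2=\psi_y(k)\qquad\text{for all }k,t.$$

The values $u(0),\dots,u(p-1)$ are distinct, and $\|y(t)\|$ is constant.

*Step 4: A system that converts $u$ into $y$.* Choose $r>0$ and $\varepsilon\in(0,1/4)$ so small that the balls of radius $r$ around $u(0),\dots,u(p-1)$ are disjoint and

$$\sqrt{\psi_y(k)}<\sqrt{1-4\varepsilon}\,\big(\sqrt{\psi_u(k)}-2r\big)\qquad(k\in K).$$

Let $\eta$ be a smooth $[0,1]$-valued function on the input space, with $\eta(0)=1$ and support in the open ball of radius $r$. Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1-\varepsilon]$ and to 1 on $[1,\infty)$, with Lipschitz constant $L_\theta$. Choose $N\ge2$ so large that, for $k\in K$, we have $k/N\le\varepsilon$ and

$$\sqrt{\psi_y(k)}+\frac{L_\theta k\|y(0)\|}{N}\le\sqrt{1-4\varepsilon}\,\big(\sqrt{\psi_u(k)}-2r\big).\tag{19}$$

For $i\in\mathbb Z/p\mathbb Z$, define

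$$\alpha_i(t)=\frac1N\sum_{j=0}^{N-1}\eta\big(w(t-j)-u(t+i-j)\big),\qquad z(t)=\sum_i\theta(\alpha_i(t))\,y(t+i).\tag{20}$$

Using $t+i$ as the summation index shows that (20) is time invariant. It is a smooth system with state $(w(t-1),\dots,w(t-N+1))$, and it satisfies Assumption 1 with $w_*=0$. Disjointness of the balls gives $\sum_i\alpha_i(t)\le1$. Each $\alpha_i$ is a moving average of a $[0,1]$-valued sequence, so $|\Delta_k\alpha_i|\le k/N$.

We show that, for every input and every $k\in K$,

$$\|\Delta_kz(t)\|^2\le\frac1N\sum_{j=0}^{N-1}\|\Delta_kw(t-j)\|^2.\tag{21}$$

This is clear if $z(t)=z(t+k)=0$. Otherwise, some $\alpha_i$ exceeds $1-\varepsilon$ at one of the two instants, and hence exceeds $1-2\varepsilon>1/2$ at both. Only this index contributes to $z(t)$ and $z(t+k)$. Therefore $\|\Delta_kz(t)\|$ is at most the left-hand side of (19).

Moreover, for at least $(1-4\varepsilon)N$ indices $j\in\{0,\dots,N-1\}$, both

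$$\|w(t-j)-u(t+i-j)\|<r\quad\text{and}\quad\|w(t+k-j)-u(t+k+i-j)\|<r$$

hold. For each of them, $\|\Delta_kw(t-j)\|\ge\sqrt{\psi_u(k)}-2r$. Thus (19) implies (21).

Define the positive definite quadratic function

$$\mathcal V(v_1,\dots,v_{N-1})=\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)\|v_j\|^2.$$

Direct calculation gives

$$\mathcal V(\Delta_kx(t+1))-\mathcal V(\Delta_kx(t))=\|\Delta_kw(t)\|^2-\frac1N\sum_{j=0}^{N-1}\|\Delta_kw(t-j)\|^2.$$

By (21), the system is $k$-VD for $(I,0,-I)$ at every $k\in K$, with this common storage function.

Now apply $w(t)=u(t)$ for $t\ge0$, starting from rest. For $t\ge N-1$ we have $\alpha_0(t)=1$, and hence $z(t)=y(t)$. By (18), $\beta\|\Delta_mw\|_T^2-\|\Delta_mz\|_T^2\to-\infty$, so $\gamma_m^2\ge\beta$. Since $\beta<\Lambda$ was arbitrary, items 2 and 4 follow.

*Step 5: The constant 4.* Let $m\notin K$, so that $1\notin J$. Choose $\omega_0$ with $\cos\omega_0=-7/8$. Then

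$$F_2(\omega_0)=\tfrac14,\qquad F_3(\omega_0)=\tfrac9{16},\qquad F_4(\omega_0)=\tfrac{49}{64},$$

and $F_j(\omega_0)\le1/\sin^2(\omega_0/2)=16/15$ for all $j$. Thus $j^2\ge16F_j(\omega_0)$ for $j\ge2$, with equality only for $j=2,3$. Every feasible point of (11) therefore satisfies

$$\sum_jj^2a_j\ge16\sum_ja_jF_j(\omega_0)\ge16.$$

A finite infimum in (11) is attained, because its feasible sublevel sets are compact. If it equals 16, a minimizer is supported in $\{2,3\}$. Both indices are needed, since $F_2$ and $F_3$ each have a zero. Conversely, the identity

$$\tfrac85F_2(\omega)+\tfrac{16}{15}F_3(\omega)=1+\tfrac1{15}(7+8\cos\omega)^2$$

gives a feasible point of cost 16 whenever $\{2,3\}\subseteq J$. This proves item 3. ∎

### A.6 Proof of Proposition 1

Since $\varphi$ is 1-Lipschitz, $\gamma_{\rm inc}\le2$. Choose $d_0\in(3/4,1)$ with $|\varphi'(d_0)|=1$, and linearize along the input that alternates between $(1-d_0)/2$ and $(1+d_0)/2$ for $t\ge0$. For $t\ge1$, a perturbation $\delta w$ produces an output of magnitude $|\delta w(t)-\delta w(t-1)|$. Long alternating perturbations give $\gamma_{\rm inc}\ge2$.

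Let $k$ be odd. For a trajectory from rest, put $e=\Delta_kw$, $\zeta=\Delta_kz$ and $d(t)=w(t)-w(t-1)$. Then

$$|\zeta(t)|\le|d(t+k)-d(t)|=|e(t)-e(t-1)|.$$

Call $t$ a *break* if $\zeta(t)^2\le e(t)^2+e(t-1)^2$. Every set $\{t,\dots,t+k\}$ contains a break, as the following two cases show.

- Suppose that $|d(\tau)|\le5/8$ for some $\tau\in\{t+1,\dots,t+k\}$. Then $|\zeta(\tau)|\le1/12$. If $\zeta(\tau)\ne0$, then $|d(\tau+k)|\ge3/4$, so $|e(\tau)-e(\tau-1)|\ge1/8$. This gives $e(\tau)^2+e(\tau-1)^2\ge1/128\ge\zeta(\tau)^2$. Hence $\tau$ is a break.
- Otherwise, the steps $d(t+1),\dots,d(t+k)$ all exceed $5/8$ in magnitude. They alternate in sign because $w$ stays in $[0,1]$. Since $k$ is odd, the first and last steps have the same sign. One of $w(t),w(t+k)$ is then below $3/8$ and the other is above $5/8$. Thus $|e(t)|>1/4>|\zeta(t)|$, and $t$ is a break.

Fix $T$, and let $E(t)=|e(t)|$ for $t\le T$ and $E(t)=0$ for $t>T$. Put $P(t)=E(t)^2+E(t-1)^2$ at breaks and $P(t)=(E(t)-E(t-1))^2$ elsewhere. The quantity $2E(t)^2+2E(t-1)^2-P(t)$ is nonnegative for all $t$, and it is at least $\zeta(t)^2$ for $t\le T$. Therefore

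$$\|\zeta\|_T^2\le4\|E\|^2-\sum_{t\in\mathbb Z}P(t).$$

Partition $\mathbb Z$ into intervals that start at one break and end just before the next. Each has length $\ell\le k+1$. The sum $\sum_tP(t)$ splits into the quadratic forms, on these intervals, of the $\ell\times\ell$ tridiagonal matrices with diagonal entries 2 and off-diagonal entries $-1$. The smallest eigenvalue of such a matrix is $4\sin^2\frac\pi{2\ell+2}$. Hence

$$\|\zeta\|_T^2\le\Big(4-4\sin^2\frac\pi{2k+4}\Big)\|e\|_T^2.$$

This is the stated bound on $\gamma_k$. Together with (9), it gives the limit. ∎
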